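# Exact Zero-Error Capacity of Semantic Channels for $K_1\neq 3$, and Corrected Bounds for $K_1=3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The binary semantic channel $M_{K_1,K_2}$ of Cao, Shao and Ge has both input and output memory. Its zero-error capacity was left open whenever $K_2>K_1\ge2$ and $K_2\ge4$. We determine it, through a root of an explicit polynomial, in all of these cases with $K_1\ne3$, and for $K_1=3$ with $K_2\le6$. For $K_1=3$ and $K_2\ge7$ we prove bounds only. They show that the previously stated upper bound $\log\frac{1+\sqrt5}{2}\approx0.694$ is false for every $K_2\ge11$, and that the enlightened dictator channel $M_{3,1}$ has zero-error capacity between $0.709$ and $0.721$.

## I. Introduction

The zero-error capacity of a channel, defined by Shannon [1], is the largest rate at which no two messages can ever produce the same output. Even without memory it is hard to compute. The pentagon was solved only by Lovász [2], more than twenty years after Shannon posed it.

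Ahlswede, Cai and Zhang [3] opened the study of this quantity for channels with memory. Binary channels with one input memory were solved in [4], [5], and channels with longer memory and a single distinguishable pair were treated in [6]. The paper [3] also introduced the enlightened dictator channel, which corrupts a symbol that breaks a long input run.

Cao, Shao and Ge [7] added a second mechanism, which corrupts a symbol that would break a long output run. They called the result the semantic channel $M_{K_1,K_2}$. Let $\lambda_K$ be the positive root of $\sum_{j=1}^{K-1}\lambda^{-j}=1$, and let $\omega_K=\lambda_{K-1}$. For $K_1\ge2$, their main theorem [7, Theorem 4] gives capacity $0$ when $K_2\in\{2,3\}$ and $\log\omega_{K_2}$ when $K_1\ge K_2\ge4$. For the other parameters it states the bounds

$$0\le C(M_{2,K_2})\le \tfrac12\qquad (K_2\ge4),\tag{1}$$

$$\log\omega_{K_1}\le C(M_{K_1,K_2})\le\log\lambda_{K_1}\qquad(K_2>K_1\ge3).\tag{2}$$

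We know of no later improvement.

*Contributions:* Theorem 1 replaces (1) by an exact formula. Theorem 2 does the same for (2) when $K_1\ge4$, and when $K_1=3$ and $K_2\le6$. We do not determine the capacity for $K_1=3$ and $K_2\ge7$. There, Theorem 3 raises the lower bound from $0$ to at least $0.635$ and proves the upper bound $0.7203$.

Theorem 3 also refutes the upper bound in (2) for $K_1=3$ and $K_2\ge11$. That bound rests on the formula $C(M_{K_1,1})=\log\lambda_{K_1}$, which [7] quotes from [3] for all $K_1\ge3$. We show that the formula, as quoted, fails at $K_1=3$. None of our proofs uses it.

Several ideas come from earlier work. That a long output run can be prolonged forever was observed in [7] for $K_1=1$. Replacing codewords without creating confusion goes back to the adjacency-reducing maps of [1], and is used in [6], [7]. For $K_1=2$ our problem becomes a runlength-constrained bit-shift problem of the general kind studied in [8]. Correcting shifts by restricting positions to a lattice is known from unconstrained shift channels [9]. Treating the transitions two at a time was suggested by the repetition code for the trapdoor channel [10].

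*Notations:* Words are binary, $\bar s=1-s$, and $s^\ell$ denotes $\ell$ copies of $s$. We write $x_{i:j}=x_i\cdots x_j$. A run is a maximal block of equal symbols. Intervals of positions or lengths consist of integers. Logarithms are to base 2.

## II. Problem Formulation

### A. Channel with memory

At time $t$, the output $y_t$ of $M_{K_1,K_2}$ is a uniformly random bit if at least one of the following holds:

- **(a)** $t\ge K_1$ and $x_t\ne x_{t-1}=\dots=x_{t-K_1+1}$;
- **(b)** $t\ge K_2$ and $x_t\ne y_{t-1}=\dots=y_{t-K_2+1}$.

Otherwise $y_t=x_t$. By convention, $K_1=1$ disables (a) and $K_2=1$ disables (b), so that $M_{K_1,1}$ is the enlightened dictator channel. Except when discussing $M_{3,1}$, we assume $K_1\ge2$ and $K_2\ge4$, and we put

$$m=K_2-2\ge2 .$$

**Definition 1 (patterns).** Position $t$ of $x$ is *erased* if (a) holds. Equivalently, $t$ starts a run and the preceding run has length at least $K_1-1$. The *pattern* $\pi(x)$ is obtained by writing $*$ at the erased positions. A word *fits* $x$ if it agrees with $x$ at all unerased positions. Two words are *separated* if, at some position, one pattern has $0$ and the other has $1$.

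Two words of equal length are separated exactly when no word fits both. The pattern of a prefix of $x$ is the corresponding prefix of $\pi(x)$.

**Definition 2 (safe words).** For $s\in\{0,1\}$, an *$s$-window* of $x$ is an interval on which $\pi(x)$ takes only the values $s$ and $*$. A word is *safe* if all its windows have length at most $m$. A *safe code* is a set of pairwise separated safe words of equal length. The largest size of a safe code of length $n$ is denoted by $S_n$.

### B. Zero-error capacity

Let $\mathcal O(x)$ be the set of outputs that have positive probability on input $x$. A *zero-error code* is a set of words of equal length whose sets $\mathcal O(x)$ are pairwise disjoint. If $L_n$ is the largest size of such a code of length $n$, then

$$C(M_{K_1,K_2})=\limsup_{n\to\infty}\frac1n\log L_n .$$

We count codes with the following standard consequence of Pringsheim's theorem. Let $f$ be a polynomial with $f(0)=0$, and suppose that $1/(1-f(z))=\sum a_nz^n$ has nonnegative coefficients. If $z_0$ is the smallest positive root of $f(z)=1$, then $\limsup a_n^{1/n}=1/z_0$.

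## III. Main Results

We treat the cases $K_1=2$, $K_1\ge4$ and $K_1=3$ in turn. All three use the following lemma, which replaces the output memory by a constraint on the input.

**Lemma 1.** We have $S_n\le L_n\le S_n+2\sum_{t=1}^{n-1}S_t$. Consequently,

$$C(M_{K_1,K_2})=\limsup_{n\to\infty}\frac1n\log\max\{1,S_n\}.$$

*Proof.* Every word that fits $x$ lies in $\mathcal O(x)$. Suppose that $y\in\mathcal O(x)$ does not fit $x$. At the first unerased position where they differ, (b) must hold. The preceding $m+1$ positions then form a window, so $x$ is not safe. Hence the outputs of a safe word are exactly the words that fit it, and $S_n\le L_n$.

Now take a zero-error code of length $n$. Its safe words form a safe code. For an unsafe codeword $x$, let $t$ be the length of its longest safe prefix, so that $m\le t<n$. Then $[t-m+1,t+1]$ is an $s$-window for some $s$. Assign one such pair $(t,s)$ to $x$.

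Suppose that two codewords $x,x'$ receive the same pair, and that $x_{1:t}$ and $x'_{1:t}$ are not separated. Choose $w$ fitting both $x_{1:t-m}$ and $x'_{1:t-m}$. Both codewords can produce the output prefix $ws^{m+1}$. From then on both can keep producing $s$, because at each step either the input is $s$ or (b) holds. This contradicts the zero-error property. Thus at most $S_t$ codewords receive the pair $(t,s)$. ∎

### A. The $K_1=2$ case

**Theorem 1 (zero-error capacity of $M_{2,K_2}$).** We have $C(M_{2,4})=0$. For $K_2\ge5$,

$$C(M_{2,K_2})=-\tfrac12\log\alpha,$$

where $\alpha$ is the positive root of

$$\Bigg(\sum_{i=1}^{\lfloor (K_2-3)/2\rfloor}z^i\Bigg)\Bigg(\sum_{j=1}^{\lceil (K_2-3)/2\rceil}z^j\Bigg)=1.\tag{3}$$

*Proof.* Put $R=K_2-3=m-1$. The erased positions of $x$ are its *transitions* $t_1<\dots<t_r$, that is, the positions $t$ with $x_t\ne x_{t-1}$. For $2\le c\le R$, let

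$$I_c=\big[\max\{2,2c-R\},\ \min\{R,2c-2\}\big],\qquad N_c=\min\{c-1,\ R+1-c\}.$$

The interval $I_c$ consists of those $g$ for which both $g$ and $2c-g$ lie in $[2,R]$. It has $2N_c-1$ elements. The left side of (3) equals $P(z)=\sum_{c=2}^RN_cz^c$.

Write $1/(1-P(z))=\sum b_kz^k$. Then $b_k$ counts the finite sequences of pairs $(c_j,e_j)$ with $2\le c_j\le R$, $1\le e_j\le N_{c_j}$ and $\sum c_j=k$. For $R\ge2$ we have $\limsup b_k^{1/k}=1/\alpha$.

*Achievability.* Let $R\ge2$. Let $J_c$ consist of every second element of $I_c$, starting with the smallest, so that $|J_c|=N_c$. Consider the words of length $2k+1$ formed by a single $0$ followed by blocks

$$1^g0^{2c-g},\qquad 2\le c\le R,\quad g\in J_c .$$

There are $b_k$ of them. Every run of such a word contains an unerased symbol. So every window has length at most $R+1=m$, and the word is safe. For the same reason, a word $y$ that fits it has the same number of transitions, and the $i$-th transition of $y$ is $t_i$ or $t_i+1$.

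The numbers $t_1,t_3,\dots$ are even, so $y$ determines them. Together with the total length, they determine the parameter $c$ of every block. The elements of $J_c$ have equal parity, so the parities of $t_2,t_4,\dots$ are now known, and $y$ determines these too. The words therefore form a safe code, and $S_{2k+1}\ge b_k$.

*Converse.* Take a safe code of length $n$. If a codeword has $x_{t-1}=x_{t+1}\ne x_t$, flip $x_t$. This replaces two stars of its pattern by symbols and changes nothing else, so safety and separation are preserved. It also lowers the number of transitions, so the process terminates. Since $[t_i,t_{i+1}]$ is a window, we may thus assume that every codeword satisfies

$$2\le t_{i+1}-t_i\le R\qquad(1\le i<r).\tag{4}$$

If $K_2=4$, then (4) forces $r\le1$. So $S_n\le2n$ and the capacity is $0$.

Let $R\ge2$, and put $h_j=\lfloor t_{2j-1}/2\rfloor$. For each $j\ge1$ with $2j+1\le r$, put $c_j=h_{j+1}-h_j$. By (4), $2\le c_j\le R$. Applying (4) on both sides of $t_{2j}$ gives

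$$\max\{2,2c_j-R\}\le t_{2j}-2h_j\le\min\{R+1,2c_j-1\}.$$

This range has $2N_{c_j}$ elements. Split it into $N_{c_j}$ pairs of consecutive integers, and let $e_j$ be the index of the pair containing $t_{2j}-2h_j$. Label the codeword by $x_1$, $r$, $t_1$, $t_r$ and the sequence of pairs $(c_j,e_j)$. When $r=0$, the label is just $(x_1,0)$.

Suppose that $x$ and $x'$ have the same label. Then they have the same $h_j$, and $|t_i-t'_i|\le1$ for every $i$. The word that starts with $x_1$ and has transitions $\max\{t_i,t'_i\}$ fits both, so $x=x'$. Since $\sum c_j\le n/2$, counting labels gives

$$S_n\le2n^3\sum_{k\le n/2}b_k .$$

Lemma 1 completes the proof. ∎

### B. The $K_1\ge4$ case

Write $K=K_1$, and read congruences modulo $K$. Define

$$\mathcal A=\{\ell\in[1,K_2-2]:\ \ell\not\equiv0,-1\},\qquad \mathcal B=\{\ell\in[1,K_2-3]:\ \ell\equiv-1\}.$$

Let $A(z)=\sum_{\ell\in\mathcal A}z^\ell$ and $B(z)=\sum_{\ell\in\mathcal B}z^\ell$.

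**Theorem 2 (zero-error capacity of $M_{K_1,K_2}$).** Suppose that $K_1\ge4$ and $K_2\ge4$, or that $K_1=3$ and $4\le K_2\le6$. Then

$$C(M_{K_1,K_2})=-\log\beta,$$

where $\beta$ is the smallest positive root of

$$A(z)+(1-z)B(z)=1.\tag{5}$$

*Proof.* Since $1\in\mathcal A$, equation (5) has a root in $(0,1]$. Call a word *reduced* if all its runs have length at most $K-1$.

Distinct reduced words of equal length are separated at their first difference. Indeed, if that position were erased in one of them, the other would contain $K$ equal consecutive symbols. Hence the safe reduced words of length $n$ form a safe code. We compute its rate and then prove that it has size $S_n$.

*Achievability.* An *$s$-cluster* is a nonempty prefix of the periodic sequence

$$s^{K-1}\,\bar s\,s^{K-1}\,\bar s\cdots$$

whose length is not divisible by $K$. It begins and ends with $s$. Parse a reduced word greedily, each time removing the longest prefix that is a cluster. An $s$-cluster of length $\ell$ can be prolonged in exactly two situations:

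- $\ell\not\equiv-1$ and the next symbol is $s$;
- $\ell\equiv-1$ and the next two symbols are $\bar ss$.

When $\ell\equiv-1$, the next symbol of a reduced word cannot be $s$. So the clusters of the greedy parse have alternating symbols. Conversely, a concatenation of clusters with alternating symbols and lengths $\ell_1,\dots,\ell_r$ is reduced. It is its own greedy parse exactly when no $i\le r-2$ has $\ell_i\equiv-1$ and $\ell_{i+1}=1$.

The erased positions of such a concatenation are of two kinds: the occurrences of $\bar s$ inside an $s$-cluster, and the first position after a cluster of length $\ell\equiv-1$. In particular, each $s$-cluster is an $s$-window. This window extends by one position if $\ell\equiv-1$ and the word continues.

Call a sequence of lengths *admissible* if all its entries lie in $\mathcal A\cup\mathcal B$ and no entry from $\mathcal B$ is directly followed by $1$. By the above, a safe reduced word has $(\ell_1,\dots,\ell_{r-1})$ admissible and $\ell_r\le m$.

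Conversely, suppose that $(\ell_1,\dots,\ell_r)$ is admissible. In the pattern, every star of an $\bar s$-cluster is followed by $\bar s$. Unless it is the first entry of its cluster, it is also preceded by $\bar s$. So an $s$-window of length at least two lies within one $s$-cluster, possibly together with the erased first position of the next cluster. By the definition of $\mathcal A$ and $\mathcal B$, its length is at most $m$. The word is therefore safe.

Let $a_n$ count the admissible sequences with sum $n$. The number of safe reduced words of length $n\ge m$ lies between $a_n$ and $2\sum_{j=1}^ma_{n-j}$. Put $W(z)=\sum a_nz^n$. Prepending an entry to an admissible sequence preserves admissibility unless an entry from $\mathcal B$ is placed before a $1$. The admissible sequences starting with $1$ have generating function $zW$. Hence

$$W=1+(A+B)W-zBW,\qquad\text{so}\qquad W=\frac1{1-A-(1-z)B}.$$

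The safe reduced words therefore have rate $-\log\beta$.

*Converse.* Take a safe code of length $n$ that contains a word that is not reduced. Let $t$ be the smallest position at which some codeword $x$ completes $K$ equal consecutive symbols. By symmetry, assume $x_{t-K+1:t}=0^K$. Since $K\ge3$, we have $\pi(x)_{t-1}=\pi(x)_t=0$. Obtain $x'$ from $x$ as follows.

1. If $t=n$ or $x_{t+1}=0$, set $x'_t=1$.
2. If $x_{t+1}=1$, and either $t+1=n$ or $x_{t+2}=1$, set $x'_tx'_{t+1}=10$.
3. If $x_{t+1}x_{t+2}=10$, set $x'_t=1$.

In case 3, the interval $[t-K+1,t+2]$ is a $0$-window of $x$, so $m\ge K+2$. This is impossible when $K=3$ and $K_2\le6$. Thus case 3 occurs only with $K\ge4$.

We claim that

$$u\ne t\ \text{ and }\ \pi(x)_u\ne *\quad\Longrightarrow\quad\pi(x')_u=\pi(x)_u.\tag{6}$$

This is clear for $u<t$. The only symbol changed after $t$ is $x_{t+1}$ in case 2, and that position is erased in $x$. It remains to check that no position after $t$ becomes newly erased. Positions beyond $n$ are ignored below.

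- In case 1, position $t+1$ follows a run of length $1<K-1$ in $x'$. The first $1$ after position $t$ was already erased in $x$.
- In case 2, position $t+2$ follows a run of length $1$ in $x'$. The first $0$ after position $t+2$ follows a shorter run than it did in $x$.
- In case 3, position $t+2$ follows a run of length $2<K-1$ in $x'$.

Every later run start follows an unchanged run. This proves (6).

Next, $x'$ is safe. Every interval of length $m+1\ge3$ contains both a $0$ and a $1$ of $\pi(x)$. By (6), the only such entry that is lost is the $0$ at position $t$. From position $t-1$ on, $\pi(x')$ begins with $0{*}0$ or $0{*}10$, or it is $0{*}$ at the end of the word. So every interval of length $m+1$ through $t$ still contains a $0$.

Finally, let $v$ be another codeword. If $v_{1:t-1}\ne x_{1:t-1}$, these prefixes are distinct reduced words, so $v$ and $x'$ are separated. If the prefixes agree, they end in $0^{K-1}$, and so $\pi(v)_t\in\{0,*\}$. Then $v$ and $x$ are separated at some position other than $t$. By (6), so are $v$ and $x'$.

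Replacing $x$ by $x'$ thus gives a safe code of the same size. It has one fewer codeword completing $K$ equal symbols at $t$, and none doing so earlier. After finitely many replacements all codewords are reduced. Hence $S_n$ is the number of safe reduced words, and Lemma 1 completes the proof. ∎

**Corollary 1.** Fix $K_1\ge4$, and let $K_2\ge4$. Then $C(M_{K_1,K_2+1})\ge C(M_{K_1,K_2})$, with equality exactly when $K_1$ divides $K_2$. For $K_2>K_1$, the lower bound in (2) is attained only at $K_2=K_1+1$. The upper bound is never attained, but it is the limit as $K_2\to\infty$.

*Proof.* Here $A(1)\ge2$, so $\beta<1$. Passing from $K_2$ to $K_2+1$ adds to the left side of (5) the term $0$ if $K_2\equiv0$, the term $(1-z)z^{K_2-2}$ if $K_2\equiv1$, and the term $z^{K_2-1}$ otherwise. In the last two cases $\beta$ strictly decreases. At $K_2=K+1$, equation (5) reads $z+\dots+z^{K-2}=1$, so $\beta=1/\omega_K$. As $K_2\to\infty$, the left side increases on $(0,1)$ to

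$$\frac{z+\dots+z^{K-1}-z^K}{1-z^K}.$$

This is below $1$ for $z<1/\lambda_K$ and above $1$ for $z>1/\lambda_K$. ∎

### C. The $K_1=3$ case

For $K_1=3$ and $K_2\ge7$, case 3 of the replacement can occur and may create a new erasure. In fact, inputs containing $00010$ now increase the rate. For $j\in\{1,2\}$, put

$$E_j(L)=\sum_{i\ge0:\ 2j+4i\le L}z^{4i}.$$

Define a $2\times2$ matrix $T(z)$ by

$$T_{j1}=\frac{z^4E_j(m-2)+z^5E_j(m-3)}{1-z}+z^4E_j(m-1),\qquad T_{j2}=z^4E_j(m-1).$$

For $m\ge5$, its entries are positive and increasing on $(0,1)$. Also $T(0)=0$, and $T_{11}\to\infty$ as $z\to1$. So there is a unique $\gamma_{K_2}\in(0,1)$ at which $T$ has spectral radius $1$.

**Theorem 3 (bounds for $M_{3,K_2}$).** Let $\delta$ be the positive root of $z+2z^4+4z^7=1$. For $K_2\ge7$,

$$-\log\gamma_{K_2}\le C(M_{3,K_2})\le C(M_{3,1})\le-\log\delta .$$

In particular, $C(M_{3,K_2})>\log\lambda_3$ for every $K_2\ge11$, and

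$$\log\lambda_3<0.709<C(M_{3,1})<0.7203 .$$

*Proof.* The outputs of $M_{3,1}$ on input $x$ are exactly the words that fit $x$. This gives the middle inequality.

*Achievability.* Start from $00$ and append blocks. We describe the rule when the current word ends in $0$. When it ends in $1$, all blocks are complemented.

If the last run has length one, append $0$ or $1$. This position is not erased. If the last run is longer, append one of five blocks:

| block | $101$ | $0101$ | $0000$ | $1111$ | $1100$ |
|---|---|---|---|---|---|
| pattern | ${*}01$ | $0{*}01$ | $0000$ | ${*}111$ | ${*}1{*}0$ |

The first pattern is separated from the other four at positions $3,3,2,2$, respectively. The second is separated from the last three at positions $4,3,4$. The third is separated from the last two at position $2$, and the last two are separated at position $4$. Hence two words of equal length built by different choices are separated.

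We select safe words among these by building them in stages. A stage of type $j\in\{1,2\}$ starts when the last run has length $2j$, say a run of zeros. It appends $0000$ some number $i\ge0$ of times, which brings the run to length $e=2j+4i$. It then ends in one of four ways.

1. If $e\le m-2$, it may append $101$, continue alternating for any number of further symbols (possibly none), and then repeat the last symbol.
2. If $e\le m-3$, it may do the same with $0101$ in place of $101$.
3. If $e\le m-1$, it may append $1100$.
4. If $e\le m-1$, it may append $1111$.

The next stage has type 2 after ending 4, and type 1 otherwise.

The run of $e$ zeros starts the word or is preceded by an unerased $1$. So the maximal $0$-window containing it has length $e+2$, $e+3$, $e+1$ or $e+1$, respectively, which is at most $m$. The other maximal windows are single positions, the window ${*}1{*}$ in ending 3, and the final run of the word. These have length at most $4$. Every word made of complete stages is therefore safe.

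The entry $T_{jj'}$ is the generating function, by length, of the stages of type $j$ that lead to type $j'$. So the code sizes have generating function

$$z^2\,(1,0)\sum_{k\ge0}T(z)^k\,(1,1)^{\mathsf T}.$$

By the Perron–Frobenius theorem, this diverges at $z=\gamma_{K_2}$. The lower bound follows.

*Converse.* Extend an input $x$ arbitrarily to an infinite sequence. We construct an output that fits $x$ and lies in a small set not depending on $x$. At position $u$ we may always output $x_u$. We may also output $s$ whenever $x_{u-2}=x_{u-1}=s$.

After $t$ outputs, the construction is in one of the states $U$, $F_s$ or $H_s$. State $F_s$ guarantees $x_t=s$, state $H_s$ guarantees $x_{t-1}=s$, and $U$ guarantees nothing. We start in $U$ with $t=0$.

- In $U$, output $s=x_{t+1}$ and go to $F_s$.
- In $F_s$, if $x_{t+1}=\bar s$, output $\bar s$ and go to $F_{\bar s}$. Otherwise output $ss$ and go to $H_s$.
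- In $H_0$, use the table below. In $H_1$, use its complement.

| $x_tx_{t+1}\cdots$ begins with | output $y_{t+1}y_{t+2}\cdots$ | next state |
|---|---|---|
| $001,\ 011,\ 101$ | $01$ | $F_1$ |
| $01010,\ 11010$ | $1010$ | $F_0$ |
| $1100,\ 11100$ | $1100$ | $H_0$ |
| $00011,\ 01011,\ 10011$ | $00111$ | $H_1$ |
| $0000,\ 0100,\ 1000,\ 00010,\ 10010$ | $0000$ | $U$ |
| $1111,\ 11011,\ 11101$ | $1111$ | $U$ |

The rows are disjoint and cover $12+2+3+3+8+4=32$ strings of length five, so the table is exhaustive. Given $x_{t-1}=0$, each listed output symbol is allowed by one of the two rules above, and the guarantee of the next state holds.

Let $u_n,f_n,h_n$ count the output prefixes of length $n$ that these moves can generate from $U,F_s,H_s$, respectively. For $n\ge5$,

$$u_n\le2f_{n-1},\qquad f_n\le f_{n-1}+h_{n-2},$$

$$h_n\le f_{n-2}+f_{n-4}+h_{n-4}+h_{n-5}+2u_{n-4}.$$

The positive triple $\delta^{-n}\big(2\delta,\ 1,\ (1-\delta)/\delta^2\big)$ satisfies all three with equality. For the third, this amounts to

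$$(1-\delta)(1-\delta^4-\delta^5)=\delta^4+\delta^6+4\delta^7,$$

which is the equation defining $\delta$. By induction, $u_n=O(\delta^{-n})$. Distinct words of a zero-error code for $M_{3,1}$ receive distinct outputs, so $C(M_{3,1})\le-\log\delta$.

*Numerical values.* At $z=0.607$ we have $z+2z^4+4z^7<1$. So $\delta>0.607$ and $-\log\delta<0.7203$.

For $K_2=11$, put $v=z^4+z^8$ and $\rho=(1+z)/(1-z)$. Then

$$T(z)=\begin{pmatrix}\rho v+v&v\\ \rho z^4+v&v\end{pmatrix}.$$

At $z=0.616$ we have $(1-T_{11})(1-T_{22})<0.119$ and $T_{12}T_{21}>0.126$. Thus $\det(I-T)<0$, and the spectral radius exceeds $1$. The entries of $T$ are nondecreasing in $K_2$, so $\gamma_{K_2}<0.616<1/\lambda_3$ for all $K_2\ge11$.

As $K_2\to\infty$, both rows of $T$ converge to the same row, whose sum is $z^4(\rho+2)/(1-z^4)$. This sum exceeds $1$ exactly when $z+4z^4-2z^5>1$, which holds at $z=0.6116$. Hence $\gamma_{K_2}<0.6116$ for large $K_2$, and $C(M_{3,1})>0.709$. ∎

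Table I evaluates the three theorems. For $K_1=3$ and $7\le K_2\le10$, we neither prove nor refute the upper bound in (2), but its proof in [7] no longer applies.

**Table I.** $C(M_{K_1,K_2})$ to three decimals. Entries marked $\ge$ are lower bounds.

| $K_1\backslash K_2$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|
| 2 | 0 | 0 | .203 | .347 | .397 | .440 | .457 | .473 |
| 3 | 0 | 0 | .597 | ≥.635 | ≥.657 | ≥.679 | ≥.692 | ≥.701 |
| 4 | .694 | .694 | .784 | .842 | .867 | .867 | .873 | .876 |
| 5 | .694 | .879 | .879 | .913 | .932 | .940 | .945 | .945 |

## IV. Conclusion

The output memory of a semantic channel affects its zero-error capacity only through a constraint on the input pattern. We solved the resulting coding problem for $K_1=2$, for $K_1\ge4$, and for $K_1=3$ with $K_2\le6$. Together with [7], this determines $C(M_{K_1,K_2})$ for all $K_1,K_2\ge2$ except $K_1=3$ with $K_2\ge7$. Those cases remain open. So does the exact value of $C(M_{3,1})$, which is strictly larger than the logarithm of the golden ratio.
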